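\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE On Structured Filtering-Clustering: A Short Proof of\\[.2cm] the Global Error Bound and Linear Convergence}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
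Trend filtering and convex clustering minimize a smooth, strongly convex loss plus a sum of $\ell_p$-norms of linear maps. Ho, Lin and Jordan showed that the dual problem has a global error bound when $p\in\{1,\infty\}$, and when $p\in[2,\infty)$ under a nondegeneracy condition. They deduced that an inexact dual gradient method converges linearly. We give a short, self-contained proof of both results. The polyhedral case is settled by checking an inequality at finitely many vertices, and the curved case by Taylor's formula in one variable. The error bound and the rate then follow from the optimality condition for a projection. We invoke no set-valued analysis, no form of Hoffman's theorem and no uniform convexity inequality for norms. The proof also gives an explicit error bound constant in the curved case, and it corrects the dependence of the iteration count on the regularization parameter.
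\end{abstract}

\section{Introduction}
This paper concerns the filtering-clustering problem
\begin{equation}\label{prob:main}
\min_{\beta\in\br^d}\ \Phi(\beta):=f(\beta)+\lambda\sum_{k=1}^n\|D_k\beta\|_p .
\end{equation}
The loss $f$ is smooth and strongly convex, the matrices $D_k\in\br^{m\times d}$ are arbitrary, $\lambda>0$ and $p\in[1,\infty]$. Taking the $D_k$ to be difference operators gives trend filtering~\citep{Kim} for $p=1$ and convex clustering~\citep{Hocking} for $p=2$.

The penalty in Eq.~\eqref{prob:main} usually has no cheap proximal map, so a common approach is to run projected gradient steps on the dual~\citep{Chi}. The dual objective need not be strongly convex, and its gradient is in general known only approximately. The main theorem of \citet{HLJ} says that $O(\log(1/\varepsilon))$ steps nevertheless suffice to reach accuracy $\varepsilon$. It rests on their \emph{global error bound} (GEB) for the dual problem. They prove the GEB by establishing upper Lipschitz continuity of a set-valued map, deriving a local bound, and extending that bound by compactness. Our aim is to reach the same conclusions from first principles.

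\paragraph{Contributions.} The paper contains two short arguments.
\begin{enumerate}
\item We prove the GEB under exactly the hypotheses of \citet[Theorems~4.5 and~4.6]{HLJ}. The dual objective gap is at least a sum of two nonnegative terms. One of them controls the distance to the optimal set on a polytope, and the other does so on a product of curved balls. Every estimate is global from the start.
\item We prove their main theorem~\citep[Theorems~5.1 and~B.7]{HLJ} from a single one-step inequality. For any GEB constant $\tau\ge1$ and stepsize $\eta$, the factor in front of the logarithm is $2\tau/\eta$, in place of $(17\tau^2+14\tau+1)/(\tau\lambda^2\eta)$. This implies their explicit count when $\lambda\le1$. For large $\lambda$ that count is false, as a scalar example shows, and ours replaces it.
\end{enumerate}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The exponent $q$ satisfies $1/p+1/q=1$. The unit $\ell_q$-ball of $\br^m$ is $\BB_q$, its $n$-fold product is $\BB_q^n$, and $\PCal$ is the Euclidean projection onto $\BB_q^n$. The $k$-th block of $\alpha\in\br^{mn}$ is $\alpha_{[k]}\in\br^m$. The Euclidean distance from a point to a set is $\dist(\cdot,\cdot)$.

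\section{Related Work}
Residual error bounds and their use in proving linear rates go back to \citet{Pang} and \citet{Luo}. \citet{Wang} proved a global bound over polyhedra, and \citet{HLJ} adapted the set-valued method of \citet{Zhou}. A more direct plan is to prove quadratic growth, pass to an error bound, and then pass to a rate. This plan is developed by \citet{NNG} and \citet{DL}, and we follow it. The shortest proof that we can assemble from the literature carries it out with three imported tools. Our simplification is to do without all three.

The first tool is the theorem of \citet{Hoffman}. It supplies quadratic growth over polyhedra in \citet[Theorem~8]{NNG} and, for duals like ours, in the recent work of \citet{Li}. Its usual proofs go through duality and a uniform bound on multipliers~\citep{Burke,Pena}. We need only a bounded set and one right-hand side, and Lemma~\ref{lem:polytope} gets this case from the fact that a convex function on a polytope is largest at a vertex. We know of no source for this argument, although it may well be folklore.

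The second tool is the strong convexity of $\ell_q$-balls. \citet{Levitin} and \citet{Dunn} already exploited a curved feasible set together with a nonvanishing gradient. For $\ell_q$-balls, one starts from the strong convexity of $\|\cdot\|_q^2$, deduces that of the ball~\citep[Lemma~4 and Corollary~1]{Garber}, and then deduces a ``scaling inequality''~\citep{Kerdreux}. Lemma~\ref{lem:ball} is an inequality of this known type. We obtain it in one step by working with the separable function $\|\cdot\|_q^q$.

The third tool is a comparison between different kinds of steps, needed because the GEB uses a unit step and the algorithm does not. Examples are the lemma of \citet{Gafni} used by \citet{HLJ}, and the comparison with proximal point steps in \citet[Theorem~3.5]{DL}. We instead test the actual step against one point on the segment of the unit step. The same calculation absorbs the gradient error. Test points on a segment are familiar from \citet{Nesterov13}, and our Eq.~\eqref{eq:PL} is a form of the proximal Polyak--\L{}ojasiewicz inequality of \citet{Karimi}. For inexact gradients under strong convexity, see \citet{Schmidt}.

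\section{Preliminaries}
We fix the assumption on the loss and describe the dual problem.

\subsection{Filtering-clustering model}
\begin{assumption}\label{ass:main}
The function $f:\br^d\to\br$ is $\mu$-strongly convex, and $\nabla f$ is $\ell$-Lipschitz.
\end{assumption}
This assumption is in force throughout. We use it through the textbook inequalities~\citep[Section~2.1]{Nesterov18}
\begin{equation}\label{eq:f}
\frac{\mu}{2}\|x\|^2\le f(\beta+x)-f(\beta)-\ip{\nabla f(\beta)}{x}\le\frac{\ell}{2}\|x\|^2,
\qquad \mu\|x\|\le\|\nabla f(\beta+x)-\nabla f(\beta)\| .
\end{equation}
The function $\Phi$ is strongly convex, so it has a unique minimizer $\beta^\star$.
\begin{definition}
A point $\beta$ is \emph{$\varepsilon$-optimal} if $\|\beta-\beta^\star\|^2\le\varepsilon$.
\end{definition}

\subsection{Primal-dual filtering-clustering model}
Stack $D_1,\dots,D_n$ into $D\in\br^{mn\times d}$, and exclude the trivial case $D=0$. Put
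\[
K:=\lambda D,\qquad L:=\|K\|^2/\mu .
\]
By H\"older's inequality, $\Phi(\beta)=\max_{\alpha\in\BB_q^n}\{f(\beta)-\ip{\alpha}{K\beta}\}$. The dual problem is
\begin{equation}\label{prob:dual}
\min_{\alpha\in\BB_q^n}\ \bar f(\alpha):=\max_{\beta\in\br^d}\ \{\ip{\alpha}{K\beta}-f(\beta)\}.
\end{equation}
The inner maximum is attained at a unique point $\beta^\star(\alpha)$, which satisfies $\nabla f(\beta^\star(\alpha))=K^\top\alpha$. The optimal set $\Omega^\star$ of Eq.~\eqref{prob:dual} is nonempty, compact and convex. We denote the objective gap by $\Delta(\alpha):=\bar f(\alpha)-\min_{\BB_q^n}\bar f$.

The optimality condition for the projection reads
\begin{equation}\label{eq:proj}
\ip{\PCal(x)-x}{\PCal(x)-y}\le0\qquad\text{for all }x\in\br^{mn},\ y\in\BB_q^n .
\end{equation}
The only fact about polyhedra that we use is that a bounded one is the convex hull of its finitely many vertices.

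\section{Global Error Bound Condition}\label{sec:GEB}
This section records the structure of the dual, states two geometric lemmas, and then states the GEB. Complete proofs are in Appendix~\ref{app:GEB}.

\subsection{Problem structure}
The first two lemmas are standard facts about conjugate functions. We prove them to keep the paper self-contained.
\begin{lemma}\label{lem:dual}
Let $\alpha,\alpha'\in\br^{mn}$ and $v=K^\top(\alpha'-\alpha)$. Then $\|\beta^\star(\alpha')-\beta^\star(\alpha)\|\le\|v\|/\mu$ and
\begin{equation}\label{eq:sandwich}
\frac{\|v\|^2}{2\ell}\le\bar f(\alpha')-\bar f(\alpha)-\ip{K\beta^\star(\alpha)}{\alpha'-\alpha}\le\frac{\|v\|^2}{2\mu}.
\end{equation}
In particular, $\bar f$ is convex and differentiable, and $\nabla\bar f(\alpha)=K\beta^\star(\alpha)$ is $L$-Lipschitz.
\end{lemma}
From now on, fix $\alpha^\star\in\Omega^\star$ and put $g^\star:=\nabla\bar f(\alpha^\star)$.
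\begin{lemma}\label{lem:gap}
For every $\alpha\in\BB_q^n$,
\begin{equation}\label{eq:split}
\Delta(\alpha)\ge\ip{g^\star}{\alpha-\alpha^\star}+\frac{1}{2\ell}\|K^\top(\alpha-\alpha^\star)\|^2,
\end{equation}
and both terms on the right are nonnegative. Moreover, $\Omega^\star=\{\alpha\in\BB_q^n\mid K^\top(\alpha-\alpha^\star)=0\}$ and $\beta^\star(\alpha^\star)=\beta^\star$.
\end{lemma}
Thus $g^\star_{[k]}=\lambda D_k\beta^\star$, whichever $\alpha^\star$ was chosen.

\subsection{GEB condition and quadratic growth}
\begin{definition}
Let $R(\alpha):=\PCal(\alpha-\nabla\bar f(\alpha))-\alpha$. The \emph{GEB condition} holds with constant $\tau>0$ if $\dist(\alpha,\Omega^\star)\le\tau\|R(\alpha)\|$ for every $\alpha\in\BB_q^n$.
\end{definition}
We show that one of the two terms in Eq.~\eqref{eq:split} is at least a multiple of $\dist(\alpha,\Omega^\star)^2$. On a polytope it is the second term.
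\begin{lemma}\label{lem:polytope}
Let $S$ be a bounded polyhedron and $A$ an affine map into $\br^d$. If $Z=\{x\in S\mid A(x)=0\}$ is nonempty, there is $H>0$ such that $\dist(x,Z)\le H\|A(x)\|_1$ for all $x\in S$.
\end{lemma}
On curved balls it is the first term.
\begin{lemma}\label{lem:ball}
Let $q\in(1,2]$ and $g\in\br^m\setminus\{0\}$, and let $x$ minimize $\ip{g}{\cdot}$ over $\BB_q$. Then $\ip{g}{y-x}\ge\frac{q-1}{2}\|g\|_p\|y-x\|^2$ for all $y\in\BB_q$.
\end{lemma}
\begin{theorem}\label{thm:GEB}
Under Assumption~\ref{ass:main}, suppose that either
\begin{enumerate}
\item[(i)] $q\in\{1,\infty\}$, or
\item[(ii)] $q\in(1,2]$ and $g^\star_{[k]}\ne0$ for all $k\in[n]$.
\end{enumerate}
Then there is $\sigma>0$ such that $\Delta(\alpha)\ge\sigma\dist(\alpha,\Omega^\star)^2$ on $\BB_q^n$, and the GEB condition holds with $\tau=1+(1+L)/\sigma$. In case (ii), one can take $\sigma=\frac{q-1}{2}\min_k\|g^\star_{[k]}\|_p$.
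\end{theorem}
\begin{remark}
The condition on $g^\star$ in (ii) is the hypothesis $\mathcal J=[n]$ of \citet[Theorem~4.6]{HLJ}. The example in their Appendix~A.7 shows that it cannot simply be dropped.
\end{remark}

\section{Algorithmic Framework}\label{sec:framework}
We now state the algorithm and the main theorem. Complete proofs are in Appendix~\ref{app:rate}.

\subsection{Generalized dual gradient ascent}
Algorithm~\ref{alg:GDGA} is the generalized dual gradient ascent (GDGA) method of \citet{HLJ}. The inner solver is arbitrary and enters the analysis only through its error $\delta_t$.
\begin{algorithm}[ht]
\caption{Generalized Dual Gradient Ascent}\label{alg:GDGA}
\begin{algorithmic}
\STATE \textbf{Input:} $\alpha_1\in\BB_q^n$, stepsize $\eta>0$, inner tolerance $\hat\varepsilon\ge0$.
\FOR{$t=1,2,\dots$}
\STATE Find $\beta_t$ with $\delta_t:=\|\beta_t-\beta^\star(\alpha_t)\|\le\hat\varepsilon$.
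\STATE Set $\alpha_{t+1}=\PCal(\alpha_t-\eta K\beta_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of GDGA}
Write $\Delta_t:=\Delta(\alpha_t)$. A GEB constant stays valid when it is increased, so we take it to be at least one.
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, suppose that the GEB condition holds, as it does in both cases of Theorem~\ref{thm:GEB}. Let $\tau\ge1$ be any constant for it. Given $\varepsilon>0$, choose
\begin{equation}\label{eq:params}
0<\eta\le\min\Big\{1,\frac1L\Big\},\qquad
\hat\varepsilon^2\le\frac{\varepsilon}{4}\min\Big\{1,\frac{\mu^2}{4\ell\tau\|K\|^2}\Big\}.
\end{equation}
Then the iterate $\beta_t$ of Algorithm~\ref{alg:GDGA} is $\varepsilon$-optimal whenever
\begin{equation}\label{eq:count}
t\ge1+\frac{2\tau}{\eta}\log\Big(\frac{16\ell\Delta_1}{\mu^2\varepsilon}\Big).
\end{equation}
In particular, $O(\log(1/\varepsilon))$ iterations suffice.
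\end{theorem}
The proof works along each sample path, so it also covers randomized inner solvers.
\begin{corollary}\label{cor:random}
If the inner solver guarantees only $\EE[\delta_t^2]\le\hat\varepsilon^2$, then $\EE\|\beta_t-\beta^\star\|^2\le\varepsilon$ under Eqs.~\eqref{eq:params} and~\eqref{eq:count}. If it guarantees only $\EE[\delta_t]\le\hat\varepsilon$, with $\hat\varepsilon$ a small enough multiple of $\sqrt\varepsilon$, then $\EE\|\beta_t-\beta^\star\|\le\sqrt\varepsilon$ after $O(\log(1/\varepsilon))$ iterations.
\end{corollary}
\begin{remark}
For every $\lambda>0$ and $\tau\ge1$, the stepsizes and the inner tolerance prescribed by \citet[Theorem~B.7]{HLJ} satisfy Eq.~\eqref{eq:params}. Appendix~\ref{app:compare} checks this and compares the two iteration counts. It also shows that the order $\tau/\eta$ in Eq.~\eqref{eq:count} cannot be improved.
\end{remark}

\section{Conclusion}
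The global error bound for dual filtering-clustering problems comes from two elementary facts. An inequality between a convex function and an affine one extends from vertices to a polytope, and $|t|^q$ is strongly convex on $[-1,1]$ for $1<q\le2$. Four applications of Eq.~\eqref{eq:proj} then give both the error bound and the linear convergence of GDGA with inexact inner solves.

\appendix
\section{Postponed Proofs in Section~\ref{sec:GEB}}\label{app:GEB}

\subsection{Proof of Lemma~\ref{lem:dual}}
Put $b=\beta^\star(\alpha)$. Since $\nabla f(\beta^\star(\alpha'))-\nabla f(b)=v$, the first claim follows from Eq.~\eqref{eq:f}. Now substitute $\beta=b+x$ and $K^\top\alpha'=\nabla f(b)+v$ in the definition of $\bar f(\alpha')$. The middle expression of Eq.~\eqref{eq:sandwich} becomes
\[
\max_x\ \big\{\ip{v}{x}-[f(b+x)-f(b)-\ip{\nabla f(b)}{x}]\big\}.
\]
The square bracket lies between $\frac\mu2\|x\|^2$ and $\frac\ell2\|x\|^2$, and $\max_x\{\ip vx-\frac c2\|x\|^2\}=\|v\|^2/(2c)$ for $c>0$. \qed

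\subsection{Proof of Lemma~\ref{lem:gap}}
Eq.~\eqref{eq:split} is the lower bound in Eq.~\eqref{eq:sandwich} with base point $\alpha^\star$. Optimality of $\alpha^\star$ gives $\ip{g^\star}{\alpha-\alpha^\star}\ge0$ on $\BB_q^n$. Hence $\Delta(\alpha)=0$ forces $K^\top\alpha=K^\top\alpha^\star$. The converse holds because $\bar f(\alpha)$ depends only on $K^\top\alpha$. Finally, put $b=\beta^\star(\alpha^\star)$. Since $\alpha^\star$ minimizes $\ip{\cdot}{Kb}=\ip{\cdot}{g^\star}$ over $\BB_q^n$, every $\beta$ satisfies
\[
\Phi(b)=f(b)-\ip{\alpha^\star}{Kb}\le f(\beta)-\ip{\alpha^\star}{K\beta}\le\Phi(\beta).
\]
Thus $b=\beta^\star$. \qed

\subsection{Proof of Lemma~\ref{lem:polytope}}
Cover $S$ by the bounded polyhedra $S_s=\{x\in S\mid s_iA_i(x)\ge0\text{ for all }i\}$, where $s\in\{-1,1\}^d$. Choose $H>0$ so that $\dist(x,Z)\le H\|A(x)\|_1$ at every vertex of every $S_s$. This is possible because there are finitely many vertices, and a vertex with $A(x)=0$ lies in $Z$. On $S_s$, the right side is the affine function $H\ip{s}{A(x)}$. The left side is convex, since $Z$ is convex. The inequality therefore extends from the vertices of $S_s$ to all of $S_s$. \qed

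\subsection{Proof of Lemma~\ref{lem:ball}}
Scale so that $\|g\|_p=1$, and let $\varphi(t)=|t|^q/q$. Since $\ip gx=-1$, the equality case of H\"older's inequality gives $\|x\|_q=1$ and $g_i=-\varphi'(x_i)$. The function $\varphi$ is $C^1$, and $\varphi''(t)=(q-1)|t|^{q-2}\ge q-1$ for $0<|t|\le1$. Hence
\[
\varphi(y_i)\ge\varphi(x_i)-g_i(y_i-x_i)+\tfrac{q-1}{2}(y_i-x_i)^2 .
\]
Sum over $i$ and use $\sum_i\varphi(y_i)\le1/q=\sum_i\varphi(x_i)$. \qed

\subsection{Proof of Theorem~\ref{thm:GEB}}
In case (i), apply Lemma~\ref{lem:polytope} with $S=\BB_q^n$ and $A(\alpha)=K^\top(\alpha-\alpha^\star)$. Then $Z=\Omega^\star$ by Lemma~\ref{lem:gap}. Since $\|\cdot\|_1^2\le d\|\cdot\|^2$ on $\br^d$, the second term of Eq.~\eqref{eq:split} is at least $\sigma\dist(\alpha,\Omega^\star)^2$ with $\sigma=1/(2\ell dH^2)$.

In case (ii), each block $\alpha^\star_{[k]}$ minimizes $\ip{g^\star_{[k]}}{\cdot}$ over $\BB_q$. Summing Lemma~\ref{lem:ball} over the blocks shows that the first term of Eq.~\eqref{eq:split} is at least $\sigma\|\alpha-\alpha^\star\|^2\ge\sigma\dist(\alpha,\Omega^\star)^2$, with the stated $\sigma$.

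For the GEB, fix $\alpha\in\BB_q^n$. Put $R=R(\alpha)$ and $z=\alpha+R\in\BB_q^n$, and let $\bar z$ be the point of $\Omega^\star$ nearest to $z$. Eq.~\eqref{eq:proj} gives $\ip{\nabla\bar f(\alpha)+R}{z-\bar z}\le0$. Together with the growth bound and the convexity of $\bar f$, this yields
\begin{align*}
\sigma\|z-\bar z\|^2\le\Delta(z)&\le\ip{\nabla\bar f(z)}{z-\bar z}\\
&\le\ip{\nabla\bar f(z)-\nabla\bar f(\alpha)-R}{z-\bar z}\le(L+1)\|R\|\,\|z-\bar z\| .
\end{align*}
Therefore $\dist(\alpha,\Omega^\star)\le\|R\|+\|z-\bar z\|\le(1+(1+L)/\sigma)\|R\|$. \qed

\section{Postponed Proofs in Section~\ref{sec:framework}}\label{app:rate}

\subsection{Technical lemma}
\begin{lemma}\label{lem:step}
Let $\tau\ge1$ be a GEB constant and let $0<\eta\le\min\{1,1/L\}$. Then, for any choice of $\beta_t$,
\[
\Delta_{t+1}\le\Big(1-\frac{\eta}{2\tau}\Big)\Delta_t+\frac{\eta}{2}\|K\|^2\delta_t^2 .
\]
\end{lemma}
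\begin{proof}
Put $g=\nabla\bar f(\alpha_t)$, $R=R(\alpha_t)$ and $a=-\ip gR$. Let $\bar\alpha$ be the point of $\Omega^\star$ nearest to $\alpha_t$, and put $u=\alpha_t-\bar\alpha$, so that $\|u\|\le\tau\|R\|$. Apply Eq.~\eqref{eq:proj} to $x=\alpha_t-g$. The choice $y=\alpha_t$ gives $\|R\|^2\le a$, and the choice $y=\bar\alpha$ gives $\ip{g+R}{u+R}\le0$. By convexity,
\begin{equation}\label{eq:PL}
\Delta_t\le\ip gu\le a-\ip Ru-\|R\|^2\le a+(\tau-1)\|R\|^2\le\tau a .
\end{equation}
Next write $\alpha_{t+1}=\alpha_t+\eta r$ and $K\beta_t=g+w$, so that $\|w\|\le\|K\|\delta_t$. The point $y=\alpha_t+\eta R$ lies in $\BB_q^n$ because $\eta\le1$. For this $y$ and $x=\alpha_t-\eta(g+w)$, Eq.~\eqref{eq:proj} gives $\ip{g+w+r}{r-R}\le0$. Starting from the upper bound in Eq.~\eqref{eq:sandwich} and $\eta L\le1$, we get
\begin{align*}
\frac{\Delta_{t+1}-\Delta_t}{\eta}&\le\ip gr+\tfrac12\|r\|^2\\
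&=\ip gR+\tfrac12\|R\|^2+\ip{g+r}{r-R}-\tfrac12\|r-R\|^2\\
&\le-\tfrac12a-\ip{w}{r-R}-\tfrac12\|r-R\|^2\ \le\ -\tfrac12a+\tfrac12\|w\|^2 .
\end{align*}
It remains to insert $a\ge\Delta_t/\tau$ from Eq.~\eqref{eq:PL}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\rho=1-\eta/(2\tau)$. Iterating Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:unroll}
\Delta_t\le\rho^{t-1}\Delta_1+\frac\eta2\|K\|^2\sum_{j=1}^{t-1}\rho^{t-1-j}\delta_j^2 .
\end{equation}
The first term is at most $e^{-\eta(t-1)/(2\tau)}\Delta_1$, and the second is at most $\tau\|K\|^2\hat\varepsilon^2$. By Eqs.~\eqref{eq:count} and~\eqref{eq:params}, each is at most $\mu^2\varepsilon/(16\ell)$. Lemmas~\ref{lem:dual} and~\ref{lem:gap} give
\begin{equation}\label{eq:primal}
\|\beta_t-\beta^\star\|\le\delta_t+\frac{\|K^\top(\alpha_t-\alpha^\star)\|}{\mu}\le\delta_t+\frac{\sqrt{2\ell\Delta_t}}{\mu}.
\end{equation}
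Hence $\|\beta_t-\beta^\star\|^2\le2\delta_t^2+4\ell\Delta_t/\mu^2\le\varepsilon/2+\varepsilon/2$. \qed

\subsection{Proof of Corollary~\ref{cor:random}}
Eqs.~\eqref{eq:unroll} and~\eqref{eq:primal} hold on every sample path. For the first claim, take expectations in Eq.~\eqref{eq:unroll} and in $\|\beta_t-\beta^\star\|^2\le2\delta_t^2+4\ell\Delta_t/\mu^2$. For the second, bound $\sqrt{\Delta_t}$ by the sum of the square roots of the terms in Eq.~\eqref{eq:unroll}. Then Eq.~\eqref{eq:primal} gives $\EE\|\beta_t-\beta^\star\|\le c(\rho^{t/2}+\hat\varepsilon)$, with $c$ independent of $t$ and $\hat\varepsilon$. \qed

\subsection{Comparison of constants and a counterexample for large $\lambda$}\label{app:compare}
This subsection is not used in the proofs above. For a GEB constant $\tau_0>0$, put $Q=17\tau_0^2+14\tau_0+1$ and $C=\|D\|^2(2\tau_0^2\lambda^4/Q+1/2)$. Theorem~B.7 of \citet{HLJ} prescribes
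\[
\eta<\min\Big\{1,\frac{\mu}{4\|D\|^2\max\{1,\lambda^2\}}\Big\},\qquad
\hat\varepsilon^2=\frac\varepsilon4\min\Big\{1,\frac{\lambda^2\mu^2\tau_0}{4\ell C(Q+\eta\lambda^2\tau_0)}\Big\},
\]
and states the iteration count
\begin{equation}\label{eq:theirs}
1+\frac{Q}{\tau_0\lambda^2\eta}\log\Big(\frac{16\ell\Delta_1}{\mu^2\varepsilon}\Big).
\end{equation}
Take $\tau=\max\{1,\tau_0\}$. Their stepsize satisfies Eq.~\eqref{eq:params}. Their tolerance does so provided that $CQ\ge\tau_0\tau\lambda^4\|D\|^2$, that is,
\[
2\tau_0^2\lambda^4+Q/2\ge\tau_0\tau\lambda^4 .
\]
The first summand suffices when $\tau_0\ge1/2$, and the second suffices when $\lambda\le1$. Also $Q/\tau_0\ge14\tau$. For $\lambda\le1$, Theorem~\ref{thm:main} therefore implies their statement for every $\tau_0$, with a leading factor at least seven times smaller. For $\lambda>1$, it gives Eq.~\eqref{eq:theirs} with the factor $\lambda^2$ removed.

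That factor cannot be kept for large $\lambda$. Fix $\tau_0\ge1$ and let $\lambda\ge1$. Take
\[
d=m=n=p=1,\qquad f(\beta)=\tfrac12\beta^2,\qquad D=\frac{1}{\lambda\sqrt{\tau_0}} .
\]
Then $\beta^\star=0$, $\bar f(\alpha)=\alpha^2/(2\tau_0)$ and $R(\alpha)=-\alpha/\tau_0$ on $[-1,1]$, so $\tau_0$ is a GEB constant. The stepsize $\eta=1/8$ is admissible. With $\alpha_1=1$ and exact inner solves,
\[
\beta_t^2=\tau_0^{-1}(1-\eta/\tau_0)^{2(t-1)} .
\]
For small $\varepsilon$, the number of iterations needed is thus of order $(\tau_0/\eta)\log(1/\varepsilon)$, and it does not depend on $\lambda$. This matches Eq.~\eqref{eq:count} up to a constant factor, whereas Eq.~\eqref{eq:theirs} tends to $1$ as $\lambda\to\infty$. The discrepancy comes from the proof of Lemma~B.1 of \citet{HLJ}, where $1/\eta-\lambda^2/(2\eta)$ is replaced by $\lambda^2/(2\eta)$. That step requires $\lambda\le1$. Their conclusion that $O(\log(1/\varepsilon))$ iterations suffice holds for every $\lambda$, by Theorem~\ref{thm:main}.

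\end{document}
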